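# The curse of ambiguity in partially observable Markov decision processes: A dichotomy theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Ambiguous POMDPs (APOMDPs), introduced by Saghafian (2018), describe a decision maker who knows neither the state nor the correct model. We ask how much of the theory of POMDPs survives in this setting. Fix a finite cloud of models and an ambiguity attitude that is monotone, translation invariant and positively homogeneous, such as α-maximin expected utility (α-MEU). Consider all finite problems whose only ambiguous component is that cloud.

If the attitude is subadditive on the cloud's one-shot value profiles, every such problem is equivalent to a POMDP with a compact action set. Its normalized value function is then convex and has a long-run limit. Otherwise, *every* bounded uniformly continuous function of the initial belief and of $\log(1/(1-\beta))$ is approximated arbitrarily well, for all discount factors $\beta$ near one, by the normalized value function of some such problem.

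For α-MEU, a least informative model in the sense of Blackwell guarantees the first alternative. Without one, the second alternative holds if $\alpha=1$, if there are two models and $\alpha>1/2$, or if there are three or more models in general position and $\alpha>0$. The models may be arbitrarily close. We also prove that under α-MEU every finite-state controller has a long-run value, with no ergodicity assumption.

*JEL classification:* C61; C73; D81; D83

*Keywords:* POMDP; Model ambiguity; Blackwell order; Long-run value; Structural results

## 1. Introduction

Many economic decisions are made repeatedly, on the basis of noisy signals about a hidden state. Partially observable Markov decision processes (POMDPs) are the standard model of such decisions, and two general facts make them usable. The value function is convex in the belief (Smallwood and Sondik, 1973), which underlies the standard solution methods. The normalized value converges as the discount factor tends to one (Rosenberg et al., 2002), so advice to a patient decision maker (DM) need not depend on exactly how patient she is.

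In practice the transition and observation probabilities are seldom known. Saghafian (2018) calls this the *curse of ambiguity* and introduces APOMDPs to address it. In each period the DM computes her continuation value under every model in a finite "cloud," and puts weight $\alpha$ on the worst and $1-\alpha$ on the best. He shows by example that convexity can fail, and gives sufficient conditions for it based on Blackwell's order. Two questions remain. Where is the boundary of the POMDP theory? And does some weaker theory hold beyond it?

We answer both questions for every finite cloud and for a class of attitudes containing α-MEU. We hold the ambiguous component fixed, for instance a diagnostic test of uncertain accuracy, and let the unambiguous decision problem around it vary. A one-period condition then separates *tame* pairs of cloud and attitude from *wild* ones. For a tame pair, every problem is a POMDP in disguise. For a wild pair, the value of a patient DM can be approximately any bounded uniformly continuous function of her belief and her patience (Theorem 1). All value functions are bounded and uniformly continuous, so this class of targets is as large as possible.

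The conclusion extends to behavior. For a wild pair and any binary sequence, there is a single finite problem in which the optimal first action at $\beta=1-e^{-k}$ is the $k$th term of the sequence, for all large $k$. The other action loses a fixed amount of normalized value.

For α-MEU, very little is needed to cross the boundary (Theorem 2). Any positive degree of pessimism about three affinely independent transition laws is enough. So is any positive degree of pessimism about three nearly identical versions of a binary test.

Section 2 reviews related work and Section 3 sets out the model. Section 4 states the structural results, Section 5 applies them, and Section 6 relates them to games with random turns. Section 7 concludes. Appendix A contains the proofs.

## 2. Literature review

Osogami (2015) and Nakao et al. (2021) prove convexity for worst-case POMDPs with particular convex ambiguity sets. Bovy et al. (2024) relate robust POMDPs to stochastic games. Our attitudes are the invariant biseparable functionals of Ghirardato et al. (2004).

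Without ambiguity, the long-run value exists by Rosenberg et al. (2002), and for arbitrary action sets by Renault (2011). Chatterjee et al. (2022) show that finite-state controllers nearly attain it. For two-player games with a hidden state, Chatterjee et al. (2026) obtain a long-run value under a Doeblin condition.

The closest earlier results are those of Ziliotto (2016a) and Vigeral (2013). Ziliotto constructs a finite game with a hidden state whose discounted values do not converge; see also Renault and Ziliotto (2020). His players move in turn, so his example can be read as a maximin APOMDP with one specially designed cloud. Vigeral (2013, Proposition 7) realizes a large class of value curves in games with a continuum of actions, by writing the curve into the transition function.

Our problems are finite, the cloud is given in advance, and the target depends on the belief as well as the discount factor. Moreover, those examples use a minimizer who can wait as long as he wishes. Under α-MEU with $\alpha<1$ he cannot, because in every period an ally of the DM may move in his place. Our statement resembles the indeterminacy theorem of Boldrin and Montrucchio (1986), which concerns very impatient agents.

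The construction borrows four ideas:

- Small absorption probabilities offset current rewards, as in the Big Match (Blackwell and Ferguson, 1968).
- Beliefs supply a geometric menu of such probabilities, as in Ziliotto (2016a).
- Two durations are compared through exponentially small probabilities, as in Freivalds (1981).
- A word is stored in a probability and compared with a real parameter, as in Rabin (1963).

## 3. The APOMDP framework

Let $\mathcal M$ be a finite set of models.

**Definition 1** *(Attitude).* An attitude is a nondecreasing function $I:\mathbb R^{\mathcal M}\to\mathbb R$ such that $I(sx+c\mathbf 1)=sI(x)+c$ for all $s\ge0$ and $c\in\mathbb R$.

The α-MEU attitude is $I_\alpha(x)=\alpha\min_m x_m+(1-\alpha)\max_m x_m$.

An APOMDP has finite sets of states, actions and observations, reward vectors $g^a$, and matrices $Q_m^{a,o}$. The entry $Q_m^{a,o}(i,j)$ is the probability, under model $m$ and action $a$, of moving from $i$ to $j$ and observing $o$. Appending the last observation to the state gives the form used by Saghafian (2018).

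Beliefs $\pi$ are row vectors. We extend functions of beliefs to nonnegative vectors by positive homogeneity. Then $\sum_o f(\pi Q_m^{a,o})$ is the expectation of $f$ at the Bayesian posterior under model $m$. The Bellman operator is

$$\Psi f(\pi)=\max_a\Big\{\pi g^a+I\Big(\big(\textstyle\sum_o f(\pi Q_m^{a,o})\big)_{m\in\mathcal M}\Big)\Big\}.\tag{1}$$

The discounted value is the unique bounded solution of $V=\Psi(\beta V)$. For $I=I_\alpha$ this is the recursion of Saghafian (2018, equation (8)). As there, the models are weighed afresh in each period, and each model supplies its own posterior.

Write $\lambda=1-\beta$, let $v_\lambda=\lambda V$ be the normalized value, and call $t=\log(1/\lambda)$ the DM's *patience*. The undiscounted $T$-period value is $V_T=\Psi^T0$. Let $\bar g=\max_a\|g^a\|_\infty$.

**Lemma 1** *(Regularity).* The functions $v_\lambda$ and $V_T/T$ are bounded by $\bar g$ and are $\bar g$-Lipschitz in $\pi$ for the $\ell_1$ norm. Moreover, $v_{e^{-t}}(\pi)$ is $2\bar g$-Lipschitz in $t$.

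We next separate the ambiguous part of a problem from the rest.

**Definition 2** *(Cloud).* A cloud $K$ is a family of stochastic kernels $K_m(\omega,r\mid u)$, $m\in\mathcal M$, on finite sets. Here $u$ is an input, $\omega$ is a hidden outcome and $r$ is an observed reading. An APOMDP is *built on* $K$ if its observations are pairs $(o,r)$ and

$$Q_m^{a,(o,r)}(i,j)=\sum_{u,\omega}\varphi^a(u\mid i)\,K_m(\omega,r\mid u)\,\chi^a(j,o\mid i,u,\omega),$$

where the stochastic kernels $\varphi^a$ and $\chi^a$ do not depend on $m$.

An ambiguous sensor has trivial $\omega$, and an ambiguous transition law has trivial $r$. Every APOMDP is built on its own cloud, in which $u$ is the state-action pair, $\omega$ is the next state and $r$ is the observation.

Now use the cloud once, with a uniformly distributed input. Call $\xi=(u,\omega)$ the *draw*, and let $\bar K_m(\xi,r)$ be the joint law of draw and reading.

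**Definition 3** *(Value profiles).* A *bet* is a payoff function $X(d,\xi)$, where $d$ ranges over a finite set of decisions. Its value profile $x\in\mathbb R^{\mathcal M}$ is

$$x_m=\sum_r\max_d\sum_\xi \bar K_m(\xi,r)X(d,\xi).$$

Let $\mathcal C$ be the set of all value profiles.

Bets can be scaled, shifted by constants and held together. Hence $\mathcal C$ is a convex cone containing all constant vectors.

**Definition 4** *(Tame and wild).* The pair $(K,I)$ is *tame* if $I(x+y)\le I(x)+I(y)$ for all $x,y\in\mathcal C$. Otherwise it is *wild*.

Thus a pair is wild if some two bets on the cloud are worth strictly more together than apart.

## 4. Structural results

### 4.1. The dichotomy

Let $\Pi_n$ be the simplex of beliefs on $\{1,\dots,n\}$.

**Definition 5** *(Attainable functions).* A function $F:\Pi_n\times[0,\infty)\to\mathbb R$ is *attainable* for $(K,I)$ if, for every $\varepsilon>0$, some APOMDP built on $K$ has $1,\dots,n$ among its states and satisfies

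$$\limsup_{t\to\infty}\ \sup_{\pi\in\Pi_n}\big|v_{e^{-t}}(\pi)-F(\pi,t)\big|\le\varepsilon .$$

**Theorem 1** *(Dichotomy).* Let $K$ be a cloud, let $I$ be an attitude, and let $F:\Pi_n\times[0,\infty)\to\mathbb R$ be bounded and uniformly continuous.

(i) Suppose $(K,I)$ is tame. There is a compact set $\Gamma$ of probability vectors on $\mathcal M$ with the following property. Every APOMDP built on $K$ has the same values $v_\lambda$ and $V_T$ as the POMDP in which the DM chooses $(a,\gamma)$ with $\gamma\in\Gamma$, and the model is drawn from $\gamma$ and observed. The function $F$ is attainable if and only if $F(\cdot,t)$ converges uniformly to a convex function as $t\to\infty$.

(ii) Suppose $(K,I)$ is wild. Then $F$ is attainable.

The main general properties of POMDPs therefore stand or fall together.

**Corollary 1** *(Equivalent properties).* The following are equivalent.

(a) The pair $(K,I)$ is tame.

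(b) In every APOMDP built on $K$, every $v_\lambda$ is convex.

(c) In every APOMDP built on $K$, $v_\lambda$ converges at every belief as $\lambda\to0$.

(d) In every APOMDP built on $K$, $V_T/T$ converges at every belief as $T\to\infty$.

**Corollary 2** *(Arbitrary policy regions).* Let $(K,I)$ be wild, and let $E_1,\dots,E_l\subset\Pi_n\times[0,\infty)$ be at positive distance from one another. There is an APOMDP built on $K$ whose first decision has $l$ alternatives, with the following property. For all large $t$ and all $(\pi,t)\in E_j$, alternative $j$ beats every other one by at least $1/2$ in normalized value.

Taking $n=1$ and splitting the positive integers into two sets gives the claim about binary sequences in Section 1.

**Remark 1** *(Scope).* The approximating problem, including its size and reward range, depends on $F$ and $\varepsilon$. Its unambiguous probabilities are real numbers and need not be rational. Theorem 1(ii) describes what is possible on a wild cloud. Particular problems built on it may still behave well, as Section 5.2 shows.

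### 4.2. The α-MEU criterion

**Definition 6** *(Least informative model).* Model $m$ is less informative than $m'$ if $K_m(\omega,r\mid u)=\sum_{r'}K_{m'}(\omega,r'\mid u)\,G(r\mid r')$ for some stochastic matrix $G$. It is *least informative* if this holds for every $m'$.

For a sensor this is Blackwell's order. In general it compares joint laws of the reading and the hidden outcome, whereas Definition 2 of Saghafian (2018) compares laws of the signal. We say that the models are in *general position* if $\mathcal C$ spans $\mathbb R^{\mathcal M}$.

**Theorem 2** *(The boundary for α-MEU).* If $\alpha=0$ or $K$ has a least informative model, then $(K,I_\alpha)$ is tame. If $K$ has no least informative model, then:

(i) $(K,I_1)$ is wild;

(ii) for $|\mathcal M|=2$, $(K,I_\alpha)$ is wild if and only if $\alpha>1/2$;

(iii) for $|\mathcal M|\ge3$ and models in general position, $(K,I_\alpha)$ is wild if and only if $\alpha>0$.

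**Example 1** *(Ambiguous transitions).* Suppose $|\mathcal M|\ge3$ and the kernels $\sum_rK_m(\omega,r\mid u)$ are affinely independent. Bets with a single decision already give $\mathcal C=\mathbb R^{\mathcal M}$. So no model is least informative, and the pair is wild for every $\alpha>0$.

The cloud in Example 1 of Saghafian (2018) is of this kind. Under action 1, its three transition matrices have first rows $(0.3,0.5,0.2)$, $(0.3,0.6,0.1)$ and $(0.2,0.6,0.2)$.

### 4.3. A clock that reads the discount factor

The proof of Theorem 1(ii) begins by putting any failure of subadditivity into a standard form.

**Lemma 2** *(A perfect hedge).* If $(K,I)$ is wild, there are bets $X,Y$ with values in $[-1,1]$ whose profiles $x,y$ satisfy $I(sx+s'y)\le0$ for all $s,s'\ge0$, with equality exactly when $s=s'$.

The main step turns this hedge into a problem that recognizes a prescribed set of patience levels.

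**Proposition 1** *(Clock).* Let $(K,I)$ be wild and let $\delta,\varepsilon\in(0,1]$. There is $\delta'\in(0,\delta]$ with the following property. Take any $t_0\ge0$ and any set $Z$ of positive integers, and put $t_k=t_0+k\log144$. Then some APOMDP built on $K$ has an initial belief whose normalized value $R_t$ at patience $t$ satisfies:

(i) $R_t\le1$ for every $t>0$;

(ii) $R_t\le o(1)$ if $|t-t_k|\ge\delta$ for all $k\in Z$;

(iii) $R_t\ge1-\varepsilon-o(1)$ if $|t-t_k|\le\delta'$ for some $k\in Z$.

Here $o(1)$ tends to zero as $t\to\infty$.

The clock offers a bonus for holding both bets. It pays $Y$ as a current reward, which has weight $\lambda$. It pays $X$ through a small probability of a permanent reward. The DM makes that probability proportional to $144^{-k}$ by first waiting $k$ periods. By Lemma 2 the offer is attractive only if the two weights nearly match, that is, if $t$ is close to $t_k$. A deposit and an exit fee prevent her from exploiting a lucky run of models.

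A second device restricts $k$ to $Z$. While waiting, the DM must recite the indicator sequence of $Z$, and she may proceed only after a 1. The true sequence is encoded in a single observation probability. A false recital makes a signal informative about a hidden type. That information hurts her, because it destroys a second copy of the same hedge.

## 5. Applications

### 5.1. Diagnostic tests with ambiguous accuracy

Suppose the sensitivity and specificity of a binary test are one of

$$(0.9,\ 0.9-\epsilon),\qquad(0.9-\epsilon,\ 0.9),\qquad(0.9,\ 0.9),$$

where $0<\epsilon\le0.1$. The third model is more informative than the other two. The first gives the more convincing negative result and the second gives the more convincing positive result, so these two are not ordered. On $\mathcal C$ we therefore have

$$I_\alpha(x)=\alpha\min\{x_1,x_2\}+(1-\alpha)x_3,$$

and $x_1-x_2$ takes both signs. The pair is wild for every $\alpha>0$, however small $\epsilon$ is. Deleting either of the first two models makes it tame for every $\alpha$. What matters is how the models are ordered, and their distance plays no role.

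### 5.2. Job matching and machine replacement

Call $a$ a *renewal action* if $Q_m^{a,o}(i,j)$ does not depend on $i$. Switching jobs and replacing a machine, as modeled in Saghafian (2018, Section 6), are renewal actions. The continuation value after such an action does not depend on the current belief.

**Proposition 2** *(Renewal).* For every attitude and every APOMDP with a renewal action, the normalized continuation value after that action converges as $\beta\to1$.

This follows from a standard property of nonexpansive operators (cf. Kohlberg and Neyman, 1981). In both applications the long-run value of a fresh start thus exists, even when the cloud is wild.

## 6. Connection to stochastic games with random turns

Saghafian (2018, Section 7) observes that α-MEU describes a game in which a coin decides whether an adversary or an ally selects the model. With the DM's action fixed, this is a biased tug-of-war on beliefs, analogous to the games of Peres et al. (2009, 2010). A comparison argument, in the manner of Armstrong and Smart (2010) and Sorin and Vigeral (2013), shows that this contest alone never causes oscillation.

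**Proposition 3** *(Long-run evaluation).* Let $I=I_\alpha$ with $\alpha\in[0,1]$. In every APOMDP with a single action, $v_\lambda$ converges uniformly as $\lambda\to0$.

A finite-state controller chooses its action from a finite memory, which it updates after each observation. Adding the memory to the state gives a single-action APOMDP. Hence every such controller has a long-run α-MEU value.

This value is at most $\liminf v_\lambda$. By Corollary 1, each wild α-MEU pair therefore admits a problem and a belief at which every finite-state controller loses a fixed positive amount along a sequence $\beta\to1$. So the finite-memory theorem of Chatterjee et al. (2022) also fails beyond the boundary.

## 7. Concluding remarks

For a fixed cloud and attitude, either every decision problem reduces to a POMDP, or the value functions of patient agents can take any bounded uniformly continuous shape, up to approximation. A comparison of one-shot bets decides which case holds. For wild pairs, structural results must therefore draw on the surrounding decision problem, for example on renewal or mixing.

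Our construction uses absorbing states and large rewards. We do not know how common its behavior is among small problems. Attitudes that are not positively homogeneous, such as multiplier preferences, also lie outside our results.

## Appendix A. Proofs

We use two published results.

**(R)** (Renault, 2011, Section 6.) In a POMDP with finitely many states and observations, bounded rewards and an arbitrary action set, $V_T/T$ converges at every belief.

**(Z)** (Ziliotto, 2016b.) Let $\Psi$ be a nonexpansive map on a Banach space. Suppose that $\|\lambda\Psi(f/\lambda)-\lambda'\Psi(f/\lambda')\|\le\kappa|\lambda-\lambda'|$ for a constant $\kappa$, all $f$ and all $\lambda,\lambda'\in(0,1]$. Then $\Psi^T0/T$ converges in norm if and only if $v_\lambda$ does.

Operator (1) satisfies (Z) on the continuous functions of the belief, with $\kappa=\bar g$. By Lemma 1, pointwise and uniform convergence of our values are equivalent.

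### A.1. Proof of Lemma 1

Definition 1 gives $|I(x)-I(x')|\le\|x-x'\|_\infty$. Also $\sum_o\|(\pi-\pi')Q_m^{a,o}\|_1\le\|\pi-\pi'\|_1$. So if $f$ is $\kappa$-Lipschitz on nonnegative vectors, then $\Psi f$ is $(\bar g+\kappa)$-Lipschitz. Value iteration gives the first claim.

Subtracting the equations for $v_\lambda$ and $v_{\lambda'}$ gives

$$\|v_\lambda-v_{\lambda'}\|\le2\bar g|\lambda-\lambda'|+(1-\lambda)\|v_\lambda-v_{\lambda'}\|.$$

For $\lambda\ge\lambda'$ this yields $\|v_\lambda-v_{\lambda'}\|\le2\bar g(1-\lambda'/\lambda)\le2\bar g\log(\lambda/\lambda')$. ∎

### A.2. Proof of Theorem 1(i)

Define $J(z)=\inf\{I(x):x\in\mathcal C,\ x\ge z\}$. This is an attitude that agrees with $I$ on $\mathcal C$. Tameness makes it subadditive on all of $\mathbb R^{\mathcal M}$. Hence $J(z)=\max_{\gamma\in\Gamma}\gamma\cdot z$ for a compact set $\Gamma$. Monotonicity and translation invariance force the members of $\Gamma$ to be probability vectors. Replacing $I$ by $J$ in (1) gives the Bellman operator $\Psi_J$ of the POMDP in the statement.

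Let $f(\pi)=\max_{\zeta\in\mathcal V}\pi\zeta$ with $\mathcal V$ compact, and fix $\pi$ and $a$. Then

$$\sum_{o,r}f(\pi Q_m^{a,(o,r)})=\sum_r\max_{(\zeta_o)_o}\sum_{u,\omega}K_m(\omega,r\mid u)\sum_{i,j,o}\pi_i\,\varphi^a(u\mid i)\,\chi^a(j,o\mid i,u,\omega)\,\zeta_o(j).$$

The innermost sum depends on neither $m$ nor $r$. So this vector, indexed by $m$, is the profile of a bet with decisions $d=(\zeta_o)_o$. One maximizing decision for each $(m,r)$ suffices, so the vector lies in $\mathcal C$ and $\Psi f=\Psi_Jf$.

The function $\Psi_Jf$ is again the maximum of a compact family of linear functions. By induction from $f=0$, the two value iterations coincide, with or without discounting. The values are therefore equal and convex. By (R) and (Z) they converge uniformly.

If $F$ is attainable, then for every $\varepsilon$ the functions $F(\cdot,t)$ eventually lie within $2\varepsilon$ of one convex function. So they converge uniformly to a convex limit.

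Conversely, a continuous convex function is uniformly approximated by a finite maximum $\max_h\pi\zeta_h$. Let the first action choose $h$ and send state $i$ to an absorbing state with reward $\zeta_h(i)$. The normalized value tends to $\max_h\pi\zeta_h$. ∎

### A.3. Proof of Lemma 2

After subtracting constants, there are $x^0,y^0\in\mathcal C$ with $I(x^0)=I(y^0)=0<I(x^0+y^0)$. The function $h(s)=I(y^0+sx^0)$ is continuous on $[0,\infty)$ and bounded above by $\max_my^0_m$. It satisfies $h(0)=0<h(1)$.

For $\kappa>0$ let $M(\kappa)=\max_{s\ge0}\{h(s)-\kappa s\}$. This function is convex, and $-s$ is a subgradient at $\kappa$ for each maximizer $s$. Choose $\kappa\in(0,h(1))$ at which $M$ is differentiable. The maximizer $s^*$ is then unique. It is positive because $M(\kappa)>0$.

Put $x=s^*(x^0-\kappa\mathbf 1)$ and $y=y^0-M(\kappa)\mathbf 1$. Then $I(x)<0$, and

$$I(y+sx)=h(ss^*)-\kappa ss^*-M(\kappa)\le0,$$

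with equality only at $s=1$. Homogeneity gives the claim for all $s,s'$. A common rescaling puts both bets in $[-1,1]$. ∎

From now on write $\psi(p)=I(px+(1-p)y)$ for $p\in[0,1]$. This function is continuous and nonpositive, and it vanishes only at $p=1/2$.

### A.4. Proof of Proposition 1

**Constants.** Let $b=1/12$ and $\rho=1/10$, so that $\rho^3<b^2<\rho^2$. Let

$$\mathcal N=\{p\in(0,1):|\log(p/(1-p))|<\delta\}.$$

Choose $L>0$ such that $L\psi\le-2$ outside $\mathcal N$. Since $I(y+sx)=(1+s)\psi(s/(1+s))$,

$$L\,I(y+sx)\le-2\quad\text{if }s=0\text{ or }|\log s|\ge\delta.\tag{2}$$

Choose $\delta'\in(0,\delta]$ with $L(e^{\delta'}-1)\le\varepsilon$. Given $t_0$, put

$$\sigma=e^{-t_0},\qquad\nu=\varepsilon\sigma/15,\qquad H=L\sigma/\nu,$$

$$s_k=\sigma b^{2k}/\lambda=e^{t-t_k},\qquad c_k=L\sigma b^{2k}=L\lambda s_k.$$

For a finite or infinite binary word $w$, let $q(w)=(1-\rho)\sum_{i\ge1}w_i\rho^{i-1}$. Let $z$ be the indicator sequence of $Z$, and let $\theta=q(z)$.

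**Step 1: The problem.** There are three absorbing states, with per-period rewards $H$, $-3H/2$ and $-H/2$. Every other state has five coordinates:

- a *phase* in $\{0,1,2\}$;
- a permanent *type* in $\{1,2\}$;
- a *register* in $\{\text{flow},\text{idle},A,A',B,B',C,C'\}$;
- a *tape* in $\{\text{open},0,1\}$;
- the most recent draw $\xi$.

In every transition the cloud receives a uniform input, and the new draw replaces the old one. The DM observes the reading, the phase, any absorption, and the test result described below.

An action consists of a decision pair $d=(d_1,d_2)$, two bits, and a flag *stop* or *continue*. Below, $X$ and $Y$ stand for $X(d_1,\xi)$ and $Y(d_2,\xi)$ at the old draw.

When a bit is *written*, an open tape stays open with probability $\rho$ and otherwise takes the value of that bit. A tape that is not open is unchanged. In phases 1 and 2 the register value flow persists. Any probability not assigned below goes to idle.

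*Phase 0.* The reward is 0. The tape is reset to open. The register is set to flow with probability $1/2$, and to each of $A,B,C$ with probability $\nu$. Phase 1 begins.

*Phase 1.* If the register is flow, the reward is $2LX$ for type 1 and $2LY$ for type 2. Otherwise it is 0. The first bit is written. The register moves as follows:

- $A\to A$ with probability $b$;
- each of $B\to B$, $B\to B'$, $B'\to B'$ with probability $b^2$;
- $C\to C$ with probability one.

Suppose the flag is stop and the written bit is 1. Then, after these moves, $B'$ is absorbed at $-3H/2$ (the deposit), $B$ becomes idle, and phase 2 begins. Otherwise phase 1 continues.

*Phase 2.* The reward is $2(2+LY)$ if the register is flow, and 0 otherwise. Both bits are written in order. The register moves as follows:

- each of $A\to A$, $A'\to A'$ with probability $b$;
- $A\to A'$ with probability $b(2+X)$;
- each of $C\to C$, $C\to C'$, $C'\to C'$ with probability $b^2$.

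Suppose the flag is stop. Then, after these moves, $A'$ is absorbed at $H$ and $C'$ is absorbed at $-H/2$ (the exit fee). If there is no absorption, a binary test result is shown and phase 0 begins. For type 1 the result is 1 exactly when the tape holds 1. For type 2 it is 1 with probability $\theta$.

This APOMDP is built on $K$. It starts in phase 0 with equally likely types.

**Step 2: The recursion.** Given the observed history, the type, register, tape and current draw are independent. We do not renormalize after observing that no absorption occurred.

By induction, after $k$ periods of phase 1 the masses of $A$ and $B'$ are $\nu b^k$ and $\nu kb^{2k}$. Suppose phase 2 then runs for $n$ periods. The masses of $A'$ and $C'$ become $\nu b^{k+n}S$ and $\nu nb^{2n}$. Here $S\in[n,3n]$ is the sum of $2+\bar X$ over those periods, and a bar denotes expectation given the model and reading of the draw in use.

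The mass of flow is $1/2$ throughout phases 1 and 2. If the word $w$ has been written, the tape holds 1 with probability $q(w)$.

For a function $f$ of the model and the reading, put $\langle f\rangle=I\big((\sum_{\xi,r}\bar K_m(\xi,r)f(m,r))_m\big)$. This functional is monotone and commutes with adding constants. By Definition 3,

$$\big\langle\max_d\{s\bar X+s'\bar Y\}\big\rangle=I(sx+s'y)\qquad(s,s'\ge0).\tag{3}$$

Let $p$ be the probability of type 1. The normalized value in phase 0 depends only on $p$, since the stored draw is not used there. Call it $R(p)$, so that $R_t=R(1/2)$. In phases 1 and 2, apply $\langle\cdot\rangle$ to $v_\lambda$, viewed as a function of the model and reading of the current draw. Call the results $W_1(w,p)$ and $W_2(k,n,S,w,p)$. In phase 2, $|w|=k+2n$ and $w_k=1$.

Equation (1) becomes the following system:

$$R(p)=\beta W_1(\emptyset,p),\tag{4}$$

$$W_1(w,p)=\lambda L\psi(p)+\beta\max\big\{W_1(w0,p),\ W_1(w1,p),\ W_2(k,0,0,w1,p)-\tfrac32kc_k\big\},\tag{5}$$

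where $k=|w|+1$, and, for $n\ge1$,

$$W_2(k,n-1,S,w,p)=\Big\langle\max_{d,w'}\Big\{\lambda(2+L\bar Y)+\beta\max\big\{W_2(k,n,S',w',p),\ N+\mu\,\mathbb E R(p')\big\}\Big\}\Big\rangle.\tag{6}$$

In (6), $w'$ extends $w$ by two bits, $S'=S+2+\bar X$, and $p'$ is the posterior after the test. The net payment and the surviving mass are

$$N=L\sigma\big(b^{k+n}S'-\tfrac12nb^{2n}\big),\qquad\mu=1-\nu\big(kb^{2k}+nb^{2n}+b^{k+n}S'\big)\in[0,1].$$

Since $n\le S'\le3n$, $b=1/12$, and $nb^n$ is decreasing,

$$N\le0\ \ (n<k),\qquad N=c_k(S'-\tfrac k2)\in[\tfrac12kc_k,\ 3kc_k]\ \ (n=k),\qquad N\le\tfrac12kc_k\ \ (n>k).\tag{7}$$

Call a triple $(\bar R,\bar W_1,\bar W_2)$ a *supersolution* if it satisfies (4)–(6) with "$\ge$". A nonnegative supersolution dominates the true values. Indeed, the supremum $\Delta$ of their difference is finite because the true values are bounded. If $\Delta>0$, then (4)–(6) give $\Delta\le\beta\Delta$, which is impossible.

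**Step 3: Upper bounds.** For (i), take $\ell=1$ and $\eta=0$. For (ii), take $\ell=0$ and any $\eta>0$. Let

$$f(p)=\ell+\eta p(1-p),\qquad G_k=\lambda\max\{0,\ 2-\ell+L\,I(y+s_kx)\}.$$

Call $(k,p)$ *exposed* if $\ell=0$, $|\log s_k|<\delta$ and $p\in\mathcal N$. If $(k,p)$ is not exposed, then

$$G_k\le\lambda(\ell-L\psi(p)).\tag{8}$$

To see this, consider three cases. If $\ell=1$, then $G_k\le\lambda$. If $\ell=0$ and $|\log s_k|\ge\delta$, then $G_k=0$ by (2). If $\ell=0$ and $p\notin\mathcal N$, then $G_k\le2\lambda\le-\lambda L\psi(p)$.

Define

$$\bar R=f(p),\qquad\bar W_1=f(p)+\lambda|w|(\ell-L\psi(p)),\qquad\bar W_2=f(p)+U.$$

Here $U=0$ if $(k,p)$ is exposed. Otherwise

$$U=U_n(S)=\begin{cases}c_k(S+\tfrac32k-2n)+(k-n)G_k,&n<k,\\ \tfrac12kc_k,&n\ge k.\end{cases}$$

All these functions are nonnegative, and so is $U$. We check the supersolution inequalities, using $\beta f\le f-\lambda\ell$ and $\mu\,\mathbb Ef(p')\le f(p)$. The latter holds because $f$ is concave and nonnegative. Inequality (4) is immediate.

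*Inequality (5).* In the unexposed case $U_0(0)=\frac32kc_k+kG_k$. By (8), each of the three terms in the maximum is at most $f(p)+\lambda k(\ell-L\psi(p))$. This is also true in the exposed case. So the right side is at most

$$\lambda L\psi(p)+f(p)-\lambda\ell+\lambda k(\ell-L\psi(p))=\bar W_1(w,p).$$

*Inequality (6), unexposed, $n\le k$.* Put

$$U'=c_k(S'+\tfrac32k-2n)+(k-n)G_k=U_{n-1}(S)+c_k\bar X-G_k.$$

Then $U'\ge0$, and (7) shows that both terms in the inner maximum are at most $f(p)+U'$. By (3), the right side is at most

$$f(p)+U_{n-1}(S)+\lambda\big(2-\ell+L\,I(y+s_kx)\big)-G_k\le f(p)+U_{n-1}(S).$$

*Inequality (6), unexposed, $n>k$.* By (7), both terms in the inner maximum are at most $f(p)+\frac12kc_k$. The current reward contributes $\lambda(2+LI(y))$, which is nonpositive by (2).

*Inequality (6), exposed.* The hypothesis of (ii) gives $k\notin Z$, whereas $w'_k=1$. So $w'$ and $z$ first differ at some position $i\le k$. Writing $q=q(w')$,

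$$|q-\theta|\ge(1-\rho)\rho^{i-1}-\rho^i\ge\rho^k.$$

Let $P=pq+(1-p)\theta$ be the probability of test result 1. Since $p\in\mathcal N$ and $\delta\le1$, we have $p(1-p)\ge1/6$. Bayes' rule gives

$$\operatorname{Var}(p')=\frac{p^2(1-p)^2(q-\theta)^2}{P(1-P)}\ge\frac{\rho^{2k}}9.$$

Since $\mathbb Ef(p')=f(p)-\eta\operatorname{Var}(p')$, (7) yields

$$N+\mu\,\mathbb Ef(p')\le f(p)+3L\sigma kb^{2k}-\eta\rho^{2k}/9.$$

Because $b<\rho$, this is at most $f(p)$ for large $k$. Exposure requires $|t-t_k|<\delta$, so every exposed $k$ is large once $t$ is large. Both terms in the inner maximum are then at most $f(p)$, and the current reward again contributes at most zero.

We have proved $R(p)\le1$ for all $p$ and $t$, which gives (i). Under the hypothesis of (ii), we have proved $R(1/2)\le\eta/4$ for all large $t$. Since $\eta$ is arbitrary, (ii) follows.

**Step 4: Lower bound.** Let $k\in Z$ and $|t-t_k|\le\delta'$, and take $p=1/2$. In (5) and (6), let the DM write the true sequence $z$ and stop each phase after $k$ periods. She chooses $d$ to maximize both $\bar X$ and $\bar Y$. She may leave phase 1 because $z_k=1$, and that phase contributes no current reward because $\psi(1/2)=0$.

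At the test she has written $3k$ correct bits. So $|q-\theta|\le\rho^{3k}$ and $\mathbb E|p'-\frac12|=|q-\theta|/2$. Also $1-\mu\le5\nu kb^{2k}$. Lemma 1 and the bound $R\le1$ give

$$\mu\,\mathbb ER(p')\ge R_t-5\nu kb^{2k}-O(\rho^{3k}).$$

The final payment is $N=\frac32kc_k+c_k\sum_{n=1}^k\bar X_n$, where $\bar X_n$ refers to period $n$ of phase 2. This is additive across periods, so backward induction with (3) gives

$$\begin{aligned}R_t\ge\beta^{k+1}\Big\{&-\tfrac32kc_k+\sum_{n=1}^k\beta^{n-1}\big[2\lambda+I(\lambda Ly+\beta^{k-n+1}c_kx)\big]\\&+\beta^k\big[\tfrac32kc_k+R_t-5\nu kb^{2k}-O(\rho^{3k})\big]\Big\}.\end{aligned}$$

Here $c_k=O(\lambda)$, and each power of $\beta$ is $1-O(k\lambda)$. Therefore

$$(1-\beta^{2k+1})R_t\ge k\lambda\big[2+L\,I(y+s_kx)-5\nu s_k/\sigma\big]-O(k^2\lambda^2+\rho^{3k}).$$

Since $I(x+y)=0$ and $\|x\|_\infty\le1$, we have $L\,I(y+s_kx)\ge-L|s_k-1|\ge-\varepsilon$. Also $5\nu s_k/\sigma=\varepsilon s_k/3\le\varepsilon$. So the bracket is at least $2-2\varepsilon$.

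As $t\to\infty$, we have $k\to\infty$, and $\lambda$ is of order $b^{2k}$. Since $\rho^3<b^2$, the error term is $o(k\lambda)$. Finally, $1-\beta^{2k+1}=2k\lambda(1+o(1))$. This proves (iii). ∎

### A.5. Proof of Theorem 1(ii)

By an affine change of rewards, assume $0\le F\le1$. Fix $\varepsilon\in(0,1]$. Choose $\delta\in(0,1]$ such that $F$ changes by at most $\varepsilon$ when $\pi$ (in the sup norm) and $t$ each change by at most $\delta$. Take $\delta'$ from Proposition 1.

**A penalty on beliefs.** For $\pi^0\in\Pi_n$, define

$$D_{\pi^0}(\pi)=\frac\Lambda n\sum_{j=1}^n\psi\Big(\frac{1+\pi_j-\pi_j^0}2\Big)\le0.$$

Choose $\Lambda$ so large that $D_{\pi^0}(\pi)\le-1$ whenever $\|\pi-\pi^0\|_\infty\ge\delta$.

Up to $O(\lambda)$, this function is the normalized value of the following problem. An index $j$ is drawn uniformly and observed. From the initial state $i$, a hidden permanent type is drawn, equal to 1 with probability $(1+\mathbf 1\{i=j\}-\pi^0_j)/2$. After one idle period, the DM forever receives $\Lambda X$ for type 1 and $\Lambda Y$ for type 2, on fresh draws from the cloud. Nothing reveals the type, so (3) gives the stated value.

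**Options.** Choose three finite sets.

- A set of centers $\pi^0$ such that each $\pi$ has a center within distance $\delta$ with $D_{\pi^0}(\pi)\ge-\varepsilon$.
- The heights $h\in\{0,\varepsilon,2\varepsilon,\dots\}\cap[0,1]$.
- A set of offsets $t_0\ge0$ such that every large $t$ is within $\delta'$ of some $t_k=t_0+k\log144$.

For each *option* $(\pi^0,h,t_0)$, take the clock with

$$Z=\{k\ge1:F(\pi^0,t_k)\ge h\}.$$

In states $1,\dots,n$, the DM chooses an option. An observed fair coin then selects either its clock, with rewards $g$ replaced by $2(g+h-1)$, or its penalty problem, with rewards doubled. Actions are tuples, and components that are irrelevant in the current state are ignored.

The result is a finite APOMDP built on $K$. Both branches begin with a period whose stored draw is unused, so the first continuation value is the same under all models. Uniformly in $\pi$, the option is therefore worth

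$$h-1+R_t+D_{\pi^0}(\pi)+O(\lambda),\tag{9}$$

and $v_\lambda(\pi)$ is the largest of these finitely many values.

**Upper bound.** Suppose $\|\pi-\pi^0\|_\infty<\delta$ and $|t-t_k|<\delta$ for some $k\in Z$. Then (9) is at most $h+o(1)$, and $h\le F(\pi^0,t_k)\le F(\pi,t)+\varepsilon$.

Otherwise either $D_{\pi^0}(\pi)\le-1$ or $R_t\le o(1)$. Then (9) is at most $h-1+o(1)\le F(\pi,t)+o(1)$.

**Lower bound.** Given $(\pi,t)$ with $t$ large, choose a center as above and an offset with $|t-t_k|\le\delta'$ for some $k\ge1$. Let $h$ be the largest height not exceeding $F(\pi^0,t_k)$. Then $k\in Z$, and (9) is at least

$$h-2\varepsilon-o(1)\ge F(\pi,t)-4\varepsilon-o(1).$$

All error terms are uniform in $\pi$. Since $\varepsilon$ is arbitrary, $F$ is attainable. ∎

### A.6. Proofs of Corollaries 1 and 2

Section A.2 shows that (a) implies (b), (c) and (d). For a wild pair, apply Theorem 1(ii) to $F=-|\pi_1-\frac12|$ with $n=2$, and to $F=\sin t$. This refutes (b) and (c). By (Z), (c) and (d) are equivalent.

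For Corollary 2, let $\kappa>0$ be a lower bound on the distances between the sets, and put $F_j=\max\{0,1-\operatorname{dist}(\cdot,E_j)/\kappa\}$. Approximate each $F_j$ within $1/8$. Add an initial period in which alternative $j$ sends state $i$ to state $i$ of the $j$th problem. On $E_j$, for large $t$, this alternative is worth at least $3/4$ and every other one is worth at most $1/4$. ∎

### A.7. Proof of Theorem 2

Blackwell's (1953) argument shows that $m$ is less informative than $m'$ if and only if $x_m\le x_{m'}$ for all $x\in\mathcal C$. Garbling cannot raise the value of a bet. Conversely, suppose $\bar K_m$ lies outside the compact convex set of garblings of $\bar K_{m'}$. A separating functional $X(r,\xi)$ is then a bet with $x_m>x_{m'}$.

The maximum is always subadditive. If a least informative model exists, the minimum is additive on $\mathcal C$. This proves the first assertion. Suppose now that no such model exists.

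(i) For each $m$ there is $x^m\in\mathcal C$ whose $m$th coordinate is not minimal. Every coordinate of $\sum_mx^m$ then exceeds $\sum_m I_1(x^m)$. So $I_1$ is not subadditive on $\mathcal C$.

(ii) Here $I_\alpha(x)=\frac12(x_1+x_2)+(\frac12-\alpha)|x_1-x_2|$, and $x_1-x_2$ takes both signs on $\mathcal C$. So $I_\alpha$ is subadditive on $\mathcal C$ exactly when $\alpha\le1/2$.

(iii) The interior of $\mathcal C$ is nonempty and dense in $\mathcal C$. Consider the interior points whose coordinates are all distinct. If they all had the same minimal coordinate, that model would be least informative. So two of them have different minimal coordinates.

Perturb these two points so that the segment between them avoids every intersection of two distinct hyperplanes $\{x_m=x_{m'}\}$. Somewhere on the segment the two smallest coordinates cross, with no other tie. Since $|\mathcal M|\ge3$, the maximum is affine near that point, while the minimum has a concave kink. For $\alpha>0$, $I_\alpha$ is thus not convex on $\mathcal C$. By homogeneity it is not subadditive there. ∎

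### A.8. Proofs of Propositions 2 and 3

Call a nonempty closed set $\mathcal X$ of beliefs *invariant* if it contains every posterior reachable from it under any action and model.

**Lemma 3.** If $\mathcal X$ is invariant, then for all $\lambda,\lambda'\in(0,1)$,

$$\min_{\mathcal X}v_{\lambda'}-2\bar g\lambda/\lambda'\le v_\lambda\le\max_{\mathcal X}v_{\lambda'}+2\bar g\lambda/\lambda'\quad\text{on }\mathcal X.$$

*Proof.* Work on $\mathcal X$. Let $h=v_{\lambda'}/\lambda'$ and $c=\max_{\mathcal X} v_{\lambda'}$. From $h=\Psi(h-v_{\lambda'})$ we get $\Psi h\le h+c$. The function $h_+=h+\bar g/\lambda'$ is nonnegative and satisfies the same inequality. So $f=h_++c/\lambda$ satisfies

$$\Psi(\beta f)\le\Psi h_++\beta c/\lambda\le f.$$

Hence $v_\lambda\le\lambda f$, which gives the upper bound. The lower bound is symmetric. ∎

*Proof of Proposition 2.* Apply Lemma 3 to the whole simplex. It gives $\liminf_{\lambda\to0}\min v_\lambda\ge\min v_{\lambda'}$ for every $\lambda'$, so $\min v_\lambda$ converges.

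The continuation value after renewal is at least $\min v_\lambda$. It is at most $\min v_\lambda+2\lambda\bar g$, because renewal is available at every belief. So it has the same limit. ∎

*Proof of Proposition 3.* For $\alpha=0$ the problem is a POMDP with actions $m$. For $\alpha=1$ it becomes one after negating the rewards. These cases follow from (R) and (Z).

Let $0<\alpha<1$ and write $P_mf(\pi)=\sum_of(\pi Q_m^o)$. By Lemma 1 and the Arzelà–Ascoli theorem, it suffices to show that any two uniform limit points $f_1,f_2$ of $v_\lambda$ as $\lambda\to0$ coincide. Both satisfy

$$f=\alpha\min_mP_mf+(1-\alpha)\max_mP_mf.\tag{10}$$

Suppose $\Delta=\max(f_1-f_2)>0$. Let $\mathcal X_0$ be the set where this maximum is attained. Let $c=\max_{\mathcal X_0}f_1$ and $\mathcal X=\{\pi\in\mathcal X_0:f_1(\pi)=c\}$. At $\pi\in\mathcal X$, (10) gives

$$\Delta=\alpha\big(\min_mP_mf_1-\min_mP_mf_2\big)+(1-\alpha)\big(\max_mP_mf_1-\max_mP_mf_2\big).$$

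Each bracket is at most $\Delta$, so both equal $\Delta$.

If $m$ maximizes $P_mf_1$, then $P_m(f_1-f_2)\ge\Delta$. All posteriors under this $m$ therefore lie in $\mathcal X_0$, and $\max_mP_mf_1\le c$. Now (10) forces $P_mf_1=c$ for every $m$. The two brackets then force $P_mf_2=c-\Delta$ for every $m$. So all posteriors under every model lie in $\mathcal X_0$, and hence in $\mathcal X$.

Thus $\mathcal X$ is invariant, and a subsequence of $v_\lambda$ tends to $c$ uniformly on it. By Lemma 3 the whole family tends to $c$ there. This contradicts $f_2=c-\Delta$ on $\mathcal X$. Hence $f_1\le f_2$, and equality follows by symmetry. ∎
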